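# Existential Single-Peaked Consistency Is Easy with Five Intransitive Triples per Vote and Hard with Six

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitzsimmons showed that existential single-peaked consistency is in P for weak orders, the partial orders whose indifference is transitive. We determine how much of this transitivity is needed. The problem stays in P if indifference is intransitive on at most five triples of candidates in each vote, and it is NP-complete if six are allowed. The change is caused by one partial order, $\mathbf{2+2+1}$. If votes are built by stacking ties and partial orders on at most five candidates, then allowing this order makes the problem NP-complete, while allowing all the others together leaves it in P. Counting the consistent axes takes polynomial time with three intransitive triples per vote and is #P-complete with four. We also show that the problem is NP-complete for weak orders with at most two comparisons erased per vote. In contrast, the direct extensions of Black's single-peaked and single-plateaued models can be recognized in polynomial time for all partial orders.

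## 1 Introduction

Single-peaked preferences, due to Black [2], describe voters who evaluate candidates along a common axis. The axis is usually not given, and the consistency problem asks whether one exists. Bartholdi and Trick [1] solved this problem for total orders using the consecutive ones property. Fitzsimmons [7] extended their approach to weak orders in three models: Black's single-peaked preferences, Black's single-plateaued preferences, and Lackner's existentially single-peaked (∃-single-peaked) preferences [11]. His method also describes all consistent axes.

A weak order assumes that a voter who is indifferent between $a$ and $b$, and between $b$ and $c$, is indifferent between $a$ and $c$. This can fail when small differences go unnoticed [12], or when a comparison is missing from the data. We ask how many such failures the results of [7] can tolerate.

The closest earlier work is by Lackner [11] and Fitzsimmons and Lackner [8]; see also the survey [5, Section 8.1]. They show that ∃-single-peaked consistency is NP-complete for local weak orders, and for partial orders even when one vote is total. Thraves Caro and Tomasi [14] recently adapted the first of these reductions to Robinson spaces. The incomplete votes in [8, 11] compare only two pairs of candidates each. With $m$ candidates, such a vote has $\Theta(m)$ intransitive triples and is $\Omega(m)$ comparisons short of any weak order that extends it. These results therefore leave open the case of votes that are close to weak orders.

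We measure closeness in two ways. One is the number of intransitive triples in a vote. The other is the size of its largest *irregular block*, meaning a connected component of the indifference relation that is not a plain tie. For the existential model we obtain matching bounds under both measures.

| Problem | Measure | Polynomial time | Hard |
|---|---|---|---|
| Consistency | triples per vote | at most 5 | 6 (NP-complete) |
| Consistency | irregular block size | at most 4 | 5 (NP-complete) |
| Counting axes | triples per vote | at most 3 | 4 (#P-complete) |
| Counting axes | irregular block size | at most 3 | 4 (#P-complete) |

The number of voters and the sizes of ties are unrestricted. The algorithms do not require the profile to contain a total order, even implicitly. For interval orders, both problems are fixed-parameter tractable in either measure.

Our main reduction takes the two disjoint comparisons used in the Set Splitting reduction of [8, 11] and confines them to a block of five candidates. Most of the work lies in the matching algorithm, which processes the PQ-tree from the leaves upward and solves 2-SAT instances at its nodes. Other ordering constraints on PQ-trees are studied in [3, 10], and a different 2-SAT encoding is used in [8, 11] for local weak orders accompanied by a total order.

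Section 2 gives the definitions. Sections 3.1 and 3.2 contain the lower bounds and the algorithm for the existential model, Section 3.3 treats counting, and Section 3.4 treats Black's two models. Section 4 lists what remains open.

## 2 Preliminaries

A *vote* is a strict partial order $\succ$ on a finite candidate set $C$, and a *profile* is a list of votes. For distinct candidates we write $a\sim b$ if neither is preferred to the other. An *intransitive triple* is a set $\{a,b,c\}$ with $a\sim b$, $b\sim c$, and $a\succ c$. A *weak order* is a vote without such triples.

The *blocks* of a vote are the connected components of the graph $(C,\sim)$. A candidate outside a block is comparable to all its members and cannot be ranked between two indifferent ones. It is therefore above the whole block or below it. So the blocks can be listed as $B_1\succ\cdots\succ B_r$. We call the sets $U_i=B_1\cup\cdots\cup B_i$ the *upper sets* of the vote. A block is a *tie* if no two of its members are comparable, and is *irregular* otherwise. Weak orders are exactly the votes in which every block is a tie.

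**Example 1.** Suppose that $a,b,c,d,e$ have utilities $9,8,7,2,2$, and that a voter notices only differences of at least 2. The irregular block $\{a,b,c\}$ is ranked above the tie $\{d,e\}$, and there is one intransitive triple.

The order $\mathbf{2+2}$ has four candidates and only the comparisons $a\succ b$ and $d\succ c$. Adding a fifth candidate that is comparable to none of them gives $\mathbf{2+2+1}$. These orders have four and six intransitive triples, respectively. An *interval order* is a partial order with no induced $\mathbf{2+2}$ [6]. It is a *semiorder* if, in addition, no candidate is indifferent to all members of a three-element chain.

**Lemma 2.** *An irregular block with $s$ candidates has at least $s-2$ intransitive triples. If it is not an interval order, it has at least $s$.*

**Proof.** The indifference graph of the block is connected and not complete, so the block contains an intransitive triple. Start from this triple, or from a copy of $\mathbf{2+2}$ for the second claim. Add the other candidates one at a time, keeping the graph connected. Each new candidate $x$ creates a new intransitive triple. If $x$ is indifferent to all earlier candidates, take $x$ and a comparable pair. Otherwise take $x$ and an edge joining a neighbor of $x$ to a non-neighbor. ∎

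### 2.1 Variants of Single-Peakedness

An *axis* is a total order $<$ on $C$, read from left to right. An *interval* is a set of consecutive candidates. A total order is single-peaked on an axis if preference increases up to its top candidate and decreases afterward.

**Definition 3** ([11]). A vote is *∃-single-peaked* on an axis if it extends to a total order that is single-peaked on that axis.

This is called possibly single-peaked in [8]. Until Section 3.4, an axis is *consistent* with a profile if every vote is ∃-single-peaked on it. The consistency problem is the following.

**Given:** A candidate set $C$ and a profile $V$.

**Question:** Is some axis consistent with $V$?

We extend Black's two models to partial orders as follows. On weak orders this agrees with the definitions in [7].

**Definition 4.** A vote is *single-plateaued* on an axis if the axis consists of consecutive segments $X,Y,Z$ with these properties. The segment $Y$ is nonempty, and its members are pairwise indifferent and preferred to all other candidates. Preference strictly increases along $X$ and strictly decreases along $Z$. The vote is *single-peaked* if also $|Y|=1$.

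### 2.2 Consecutive-Ones Matrices

We view each row of a 0-1 matrix with column set $C$ as a subset of $C$. The matrix has the *consecutive ones property* if some axis makes every row an interval.

Booth and Lueker [4] decide this in polynomial time and represent all such axes by a *PQ-tree*. This is a rooted ordered tree with leaf set $C$. The children of a P-node, of which there are at least three, may be permuted freely. The children of a Q-node, of which there are at least two, may only be reversed. We identify a node $N$ with the set of leaves below it. An *arrangement* of $N$ is an order of these leaves obtained by such operations in its subtree. The arrangements of the root are exactly the axes that make every row an interval.

We use the following standard facts.

**Observation 5.** *A row $S$ and a node $N$ are nested or disjoint. If $S$ meets two children of a P-node $N$, then $N\subseteq S$.*

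**Proof.** If the intervals $S$ and $N$ overlapped without being nested, reversing the whole subtree of $N$ would disconnect $S$. For the second claim, $S$ contains the two children by the first claim, and any other child can be placed between them. ∎

## 3 Results

We begin with the existential model and end with the more restrictive ones. Our algorithms start from a consecutive-ones matrix. In the existential model this matrix leaves some conditions unexpressed, so we first identify those conditions.

### 3.1 Existentially Single-Peaked Consistency: Lower Bounds

The next definition combines Lackner's v-valleys ($b=c$) and u-valleys ($b\ne c$).

**Definition 6.** A *valley* of a vote on an axis is a quadruple $(a,b,c,d)$ such that $a\succ b$, $d\succ c$, and both $b$ and $c$ lie strictly between $a$ and $d$.

**Lemma 7** ([11]; [8, Lemma 1]). *A vote is ∃-single-peaked on an axis if and only if it has no valley on that axis.*

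In particular, consistency is in NP and counting consistent axes is in #P.

**Construction 8.** Form the matrix with one row for each upper set of each vote. For weak orders this is the matrix of [7], up to repeated and all-ones rows.

For an irregular block $B$ of a vote, let $H$ be the set of candidates ranked above $B$. If $H\neq\emptyset$, fix a candidate $t\in H$. A *test* of $B$ is a quadruple $(a,b,c,d)$ from $B\cup\{t\}$, or from $B$ if $H=\emptyset$, such that
$$a\succ b,\qquad d\succ c,\qquad a\ne d,\qquad \{a,d\}\cap\{b,c\}=\emptyset .$$
An order *fails* the test if $b$ and $c$ both lie between $a$ and $d$, and *passes* it otherwise.

Whenever we discuss a block $B$, the letters $H$ and $t$ have this meaning. The tests $(a,b,c,d)$ and $(d,c,b,a)$ impose the same condition.

**Lemma 9.** *An axis is consistent with a profile if and only if it makes every upper set an interval and passes every test.*

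**Proof.** A failed test is a valley. A candidate outside an upper set that lies between two of its members also gives a valley. So the conditions are necessary.

Conversely, suppose that all upper sets are intervals and that some vote has a valley $(a,b,c,d)$. Let $B=B_i$ be the lowest block meeting $\{a,d\}$. By symmetry assume $a\in B$. The interval $U_i$ contains $a$ and $d$, so it contains $b$ and $c$. Since $a\succ b$, we have $b\in B$, and $B$ is irregular.

If $d\in B$, then likewise $c\in B$, and the valley is a failed test. Otherwise $d\in H$. The interval $H$ does not contain $b$, so $t$ and $d$ are on the same side of $b$. Then $(a,b,b,t)$ is a failed test. ∎

A small block can constrain two distant parts of the axis at once. The next construction uses this.

**Construction 10.** Let the candidates be a candidate $z$ and the members of disjoint nonempty groups $F_1,\dots,F_\mu,G_1,\dots,G_\nu$, where $\mu,\nu\geq1$. In the votes below, each group listed on its own is a tie. The *frame* consists of the two weak orders
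$$z\succ F_1\succ\cdots\succ F_\mu\succ G_1\succ\cdots\succ G_\nu,$$
$$z\succ G_1\succ\cdots\succ G_\nu\succ F_1\succ\cdots\succ F_\mu .$$
For distinct $a,c\in F_i$ and distinct $b,d\in G_j$, let $w(a,b,c,d)$ be the vote
$$z\succ F_1\succ\cdots\succ F_{i-1}\succ G_1\succ\cdots\succ G_{j-1}\succ B\succ F_{i+1}\succ\cdots\succ F_\mu\succ G_{j+1}\succ\cdots\succ G_\nu,$$
where $B=F_i\cup G_j$ and the only comparisons inside $B$ are $a\succ b$ and $d\succ c$.

**Lemma 11.** *The axes consistent with the frame are those of the form*
$$F_\mu<\cdots<F_1<z<G_1<\cdots<G_\nu, \tag{1}$$
*with arbitrary orders inside the groups, and their reversals. An axis of the form (1) is consistent with $w(a,b,c,d)$ if and only if $c<a$ or $d<b$.*

**Proof.** The frame makes $\{z\}\cup\bigcup_i F_i$ and $\{z\}\cup\bigcup_j G_j$ intervals. They share only $z$, so the two kinds of groups are on opposite sides of $z$. The smaller upper sets then put the groups in order.

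Conversely, on an axis of the form (1), all upper sets of the frame and of $w(a,b,c,d)$ are intervals. Apply Lemma 9 with $t=z$. A test involving $z$ could fail only if $b$ were between $a$ and $z$, or $c$ between $d$ and $z$. Neither happens. The only other test, up to symmetry, is $(a,b,c,d)$. It fails exactly when $a<c$ and $b<d$. ∎

**Example 12.** Let $F_1=\{p_0,p_1,p_2\}$ and $G_j=\{x_j,\bar x_j\}$ for $j=1,2,3$. On an axis of the form (1), the votes $w(p_0,\bar x_1,p_1,x_1)$, $w(p_1,\bar x_2,p_2,x_2)$, and $w(p_2,\bar x_3,p_0,x_3)$ require
$$(p_1<p_0\text{ or }x_1<\bar x_1),\quad (p_2<p_1\text{ or }x_2<\bar x_2),\quad (p_0<p_2\text{ or }x_3<\bar x_3).$$
An order of $F_1$ can satisfy any two of the three inequalities on the $p_h$, but not all three. So $F_1$ can be ordered suitably exactly when $x_j<\bar x_j$ for some $j$.

**Theorem 13.** *∃-Single-peaked consistency is NP-complete even if all votes have the same top candidate, all ties have at most three candidates, and each vote has at most one irregular block, which is a copy of $\mathbf{2+2+1}$.*

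**Proof.** We reduce from 3-SAT. Use the frame with a group $F_i=\{p_{i,0},p_{i,1},p_{i,2}\}$ for each clause and a group $G_j=\{x_j,\bar x_j\}$ for each variable. If $\ell$ is literal number $h\in\{0,1,2\}$ of clause $i$, add the vote $w(p_{i,h},\bar\ell,p_{i,h+1},\ell)$, where $h+1$ is taken modulo 3.

An axis of the form (1) defines an assignment in which $\ell$ is true when $\ell<\bar\ell$, and every assignment arises in this way. By Lemma 11, the added vote requires exactly that $p_{i,h+1}<p_{i,h}$ if $\ell$ is false. As in Example 12, the requirements on $F_i$ can be met if and only if clause $i$ has a true literal. Different groups are ordered independently, so a consistent axis exists if and only if the formula is satisfiable. ∎

Our second lower bound allows large blocks but limits the number of missing comparisons. An *approval ballot* is a weak order with two blocks, the approved candidates and the rest.

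**Construction 14.** For distinct candidates $u,u'$ and a set $Y$ of at most two other candidates, let $g(u,u';Y)$ be the ballot approving $\{u,u'\}$ with the comparisons $u\succ y$, $y\in Y$, erased. A valley of this vote must have ends $u$ and $u'$. So the vote is ∃-single-peaked exactly when all candidates between $u$ and $u'$ belong to $Y$.

Take a CNF formula with variables $x_1,\dots,x_\nu$ in which each literal occurs in at most two clauses. The candidates are $s_0,\dots,s_{4\nu}$, $f_1,\dots,f_\nu$, and the clauses. Let $Y(\ell)$ be the set of clauses containing $\ell$. Include the ballots approving $C\setminus\{s_0\}$ and $C\setminus\{s_{4\nu}\}$. For each $j$, with $i=4(j-1)$, include the four votes
$$g(s_i,s_{i+1};\{f_j\}),\quad g(s_{i+1},s_{i+2};Y(x_j)),\quad g(s_{i+2},s_{i+3};Y(\bar x_j)),\quad g(s_{i+3},s_{i+4};\{f_j\}),$$
and the fifth vote $g(f_j,s_{i+2};\{s_{i+1},s_{i+3}\})$.

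**Theorem 15.** *∃-Single-peaked consistency is NP-complete even if every vote is a semiorder obtained from an approval ballot by erasing at most two comparisons.*

**Proof.** Satisfiability is NP-complete when each variable occurs at most three times [15]. After eliminating pure literals, each literal occurs at most twice, so Construction 14 applies. Approval ballots are semiorders. So is $g(u,u';Y)$, since it has no three-element chain and $u'$ is preferred to every candidate except $u$.

Consider a consistent axis. No $s_h$ lies between $s_i$ and $s_{i+1}$, so up to reversal $s_0<\cdots<s_{4\nu}$. The two unmodified ballots put $s_0$ and $s_{4\nu}$ at the ends. Every other candidate therefore lies in a gap between consecutive $s_i$ whose vote permits it.

Each variable has four gaps, and $f_j$ lies in the first or the fourth. By the fifth vote, the second gap is empty in the former case and the third is empty in the latter. Set $x_j$ to true if $f_j$ is in the fourth gap, and to false otherwise. The gaps of false literals are then empty. Each clause lies in the gap of one of its literals, so it is satisfied.

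Conversely, given a satisfying assignment, place each $f_j$ by the same rule and each clause in the gap of one of its true literals. This axis is consistent with every vote. ∎

The vote $g(u,u';Y)$ acts as a matrix row with 1's at $u,u'$ and unknown entries on $Y$. So the proof also shows that the consecutive ones sandwich problem, known to be NP-complete [9], remains so with at most two unknown entries per row.

### 3.2 Existentially Single-Peaked Consistency: A Matching Algorithm

Let $k\ge3$ bound the sizes of the irregular blocks. If the matrix of Construction 8 lacks the consecutive ones property, there is no consistent axis. Otherwise we build its PQ-tree. By Lemma 9, we need an arrangement of the root that passes all tests.

**Definition 16.** Let $N$ be a node.

- An arrangement of $N$ is *good* if it passes every test whose candidates all lie in $N$.
- A test *belongs to* $N$ if its candidates all lie in $N$, but not all in one child of $N$.
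- A candidate of $N$ is *exposed* in $N$ if it lies in an irregular block $B$, of some vote, with $B\cup H\not\subseteq N$.
- The *signature* of an arrangement of $N$ records the position within $N$ of each exposed candidate.

**Lemma 17.** *Let $N$ be a node.*

*(a) If $N$ meets an irregular block $B$ and $B\cup H\not\subseteq N$, then either $N\subseteq B$ or $N\setminus B=H\neq\emptyset$.*

*(b) Exposed candidates always occupy positions among the first $k$ and last $k$ of $N$. Hence there are at most $(2k)!$ signatures.*

*(c) If a test is not contained in $N$, the signature determines the relative order of its candidates that lie in $N$.*

*(d) If $N$ is a P-node with more than $k+1$ children, then no test belongs to $N$ and no candidate is exposed in $N$.*

**Proof.** (a) The set $B\cup H$ is a row, so $N\subseteq B\cup H$ by Observation 5. The set $H$ is empty or a row, and it does not contain $N$. It is therefore disjoint from $N$ or contained in $N$.

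(b) In the situation of (a), $N\setminus B$ is an interval, possibly empty, that omits at most $k$ members of $N$. This gives the first claim. A signature is thus an injection from a fixed set into a fixed set of at most $2k$ positions.

(c) If at least two of the test's candidates lie in $N$, then (a) applies to its block $B$, and the members of $B\cap N$ are exposed. If $t\in N$, the positions not used by $B\cap N$ form the interval $H$. This determines on which side of $t$ each member of $B\cap N$ lies.

(d) Suppose otherwise. Then some irregular block $B$ meets $N$, and $B\cup H$ is not contained in one child of $N$. Observation 5 gives $N\subseteq B\cup H$. Since $N\not\subseteq H$, it also shows that $H$ meets at most one child. All other children lie in $B$, so there are at most $k+1$ children. ∎

We compute the signatures of good arrangements from the leaves upward. A candidate exposed in $N$ is also exposed in the child containing it. So, once the order of the children is fixed, prescribing the signature of $N$ places a separate condition on the signature of each child. By Lemma 17(c), the tests belonging to $N$ are also conditions on the children's signatures. We now describe their form.

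Fix the order of the children of $N$. Call a test belonging to $N$ *simple* if its outcome depends on the arrangement of at most one child.

**Lemma 18.** *The tests belonging to $N$ are together equivalent to the simple ones and a set of clauses of the form*
$$a'<a\quad\text{or}\quad d<d'. \tag{2}$$
*Each clause expresses a test $(a,b,c,d)$ whose candidates induce $\mathbf{2+2}$ in its block. Here $\{a',d'\}=\{b,c\}$, the candidates $a,a'$ lie in a child $L$, and $d,d'$ lie in a child $R$ to the right of $L$.*

**Proof.** Let $(a,b,c,d)$ belong to $N$. If $a$ and $d$ lie in one child, then $b$ or $c$ lies outside it, and the test is always passed. Otherwise we may assume that $a\in L$ and $d\in R$, with $L$ to the left of $R$.

The test fails exactly when each of $b,c$ lies in $L$ after $a$, in a child between $L$ and $R$, or in $R$ before $d$. So it is simple unless one of $b,c$ is in $L$ and the other is in $R$. In that case it is the clause (2). In particular, tests with $b=c$ are simple.

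If $a\succ c$ or $d\succ b$, the clause follows from the simple test $(a,c,c,d)$ or $(a,b,b,d)$, and we omit it. Otherwise none of the four candidates is $t$. They induce $\mathbf{2+2}$, because any further comparison among them would give $a\succ c$ or $d\succ b$ by transitivity. ∎

We call the clauses (2) *links*. Although a link has only two inequalities, links do not directly form a 2-SAT instance, because the order within a child must be transitive. Example 12 exploits exactly this. The next lemma shows that no other block on at most five candidates can do so.

**Lemma 19.** *Suppose that every block that is not an interval order has at most five candidates and is not $\mathbf{2+2+1}$. Let a node $N$, a permitted order of its children, a signature $\sigma$, and the signatures of the good arrangements of its children be given. Then one can decide, in time polynomial in $(2k)!$ and the size of the profile, whether $N$ has a good arrangement with this order of children and signature $\sigma$.*

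**Proof.** Reject if some test fails regardless of how the children are arranged. For each child $M$, let $D_M$ be the set of signatures of good arrangements of $M$ that agree with $\sigma$ and pass the simple tests depending on $M$. We must choose one element of each $D_M$ so that all links hold.

Each side of a link specifies a subset of some $D_M$, which we call a *demand* on $M$. The demands on $M$ have the *Helly property* if every nonempty family of them whose members are nonempty and pairwise intersecting has a common element.

If this holds for every child, the problem reduces to 2-SAT in a standard way. Reject if some $D_M$ is empty. Introduce a variable for each demand and a clause for each link. Add the clause $\neg X\vee\neg Y$ whenever $X$ and $Y$ are disjoint demands on the same child, allowing $X=Y=\emptyset$. A valid choice of signatures satisfies this formula when we set the demands it meets to true. Conversely, under a satisfying assignment the true demands on each child have a common element, and choosing these elements satisfies all links.

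We now rewrite the links so that the Helly property holds. We will use the following sufficient condition.

> (∗) The demands on $M$ form two groups, and distinct demands in the same group are disjoint.

Under (∗), a pairwise intersecting family has at most two distinct members.

Consider a link (2) coming from a block $B$. Then $|B|\le5$, and Lemma 17(a) applies to both $L$ and $R$. We describe the argument for $L$; the argument for $R$ is its mirror image.

*Step 1: the situation $L\cap B=\{a,a'\}$ and $L\not\subseteq B$.* Here $L$ consists of $a$, $a'$, and the interval $H$, which contains $t$.

- If $a'=b$, the test $(a,b,b,t)$ forces $b$ to be first or last in $L$.
- If $a'=c$, the simple test $(t,c,c,d)$ forces $c<t$.

These restrictions hold throughout $D_L$. In both cases the demand $a'<a$ equals the demand "$a'$ is first in $L$."

*Step 2: children with two candidates.* The set $D_M$ has at most two elements, so the Helly property is automatic. Children with one candidate occur in no link.

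*Step 3: children with three candidates.* If such a child $M$ occurs in a link, two of its candidates are exposed, so its signature determines its arrangement. Call $M$ *cyclic* if $D_M$ contains $pqr$, $qrp$, and $rpq$ for some naming of its candidates.

The demands on $M$ are inequalities, and a pairwise intersecting family orients each of the three pairs in at most one way. Such a family can lack a common element only if it orients all three. If the orientation is transitive, two of the inequalities imply the third, so there is a common element. If it is a cycle, the pairwise intersections show that $M$ is cyclic. Thus only cyclic children need attention.

Let $L$ be cyclic. Over $D_L$, every candidate takes every position and every pair occurs in both orders. This rules out the situation of Step 1. So $L=\{a,a',e\}\subseteq B$ and $B=\{a,b,c,d,e\}$. The child $R$ is not cyclic, since otherwise it too would lie in $B$ and we would have $|B|\geq 6$.

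As $B$ is not $\mathbf{2+2+1}$, the candidate $e$ is comparable to another member of $B$. By transitivity, at least one of $a\succ e$, $d\succ e$, $e\succ b$, $e\succ c$ holds. In each case the table gives another test of $B$ and what that test requires.

| | $a'=b$, $d'=c$ | $a'=c$, $d'=b$ |
|---|---|---|
| $a\succ e$ | $(a,e,c,d)$: $e<a$ or $d<d'$ | $(a,e,c,d)$: $a$ is not first in $L$ † |
| $d\succ e$ | $(a,b,e,d)$: $a$ is not first in $L$ † | $(a,b,e,d)$: $e<a$ or $d<d'$ |
| $e\succ b$ | $(a,b,b,e)$: $b$ is not in the middle of $L$ † | $(e,b,c,d)$: $c<e$ or $d<d'$ |
| $e\succ c$ | $(e,c,c,d)$: $d<d'$ | $(e,c,c,d)$: $c<e$ † |

A requirement marked † would hold throughout $D_L$, which is impossible since $L$ is cyclic. In the lower left case the link follows from a simple test, and we delete it. In each of the other three cases, the conjunction of the link and the displayed requirement is one of the clauses
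$$(a\text{ is last in }L)\ \text{ or }\ d<d',\qquad\qquad (c\text{ is first in }L)\ \text{ or }\ d<d'.$$
We replace the link by this clause. The new clause implies the link and follows from tests belonging to $N$, so the set of solutions is unchanged. The demand on $R$ is also unchanged.

After we do this for all links at cyclic children, each demand on such a child names its first candidate or its last candidate. So (∗) holds.

*Step 4: children with at least four candidates.* Suppose $|L|\ge4$. Two members of $B$ lie in $R$, so $L\not\subseteq B$ and hence $H\subseteq L$. The interval $B\cup H$ contains $L$, $R$, and all children between them. So $R$ and the children between lie in $B\setminus L$, which has at most three members.

It follows that $|R|\in\{2,3\}$ and that $R$ is the first child to the right of $L$ with more than one candidate. In particular, all links from $L$ to the right go to the same child $R$.

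If $|R|=3$, every such link has $L\cap B=\{a,a'\}$. By Step 1, its demand on $L$ names the first candidate of $L$. Any two of these demands are equal or disjoint.

If $|R|=2$, both candidates of $R$ are exposed. Extend each element of $D_L$ by a copy of an arrangement of $R$, in both possible ways. Keep the extensions that satisfy all links between $L$ and $R$, and read the other demands on $L$ as ignoring the copy. Replace the links between $L$ and $R$ by the two clauses

> the copy is $\rho$, or $R$ is not arranged as $\rho$,

one for each arrangement $\rho$ of $R$. These say that the copy is correct, so solvability is unchanged. Their two demands on $L$ are disjoint, and Step 2 still applies to $R$.

Treat the links going to the left in the same way. The left and right demands on the child are then the two groups required by (∗), and its domain has grown by a factor of at most four. This step changes no demand on a child with three candidates. So every child now has the Helly property. ∎

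**Theorem 20.** *Suppose that every irregular block has at most $k$ candidates, and that every block that is not an interval order has at most five candidates and is not $\mathbf{2+2+1}$. Then ∃-single-peaked consistency can be decided, and a consistent axis found if one exists, in time $2^{O(k\log k)}$ times a fixed polynomial in the size of the profile.*

**Proof.** For each node we compute the signatures of its good arrangements and store one good arrangement for each. This is immediate at a leaf.

At a P-node with more than $k+1$ children, Lemma 17(d) shows that the signature is empty and that good arrangements of the children can be joined in any order. At every other node there are at most $(k+1)!$ permitted orders of the children. Apply Lemma 19 to each order and each of the at most $(2k)!$ possible signatures.

By Lemma 9, the good arrangements of the root are exactly the consistent axes. ∎

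Theorems 13 and 20 classify all small blocks. Blocks are considered up to isomorphism.

**Corollary 21.** *Let $\mathcal K$ be any set of irregular blocks with at most five candidates. For profiles whose irregular blocks all lie in $\mathcal K$, ∃-single-peaked consistency is NP-complete if $\mathbf{2+2+1}\in\mathcal K$, and is in P otherwise.*

**Corollary 22.** *∃-Single-peaked consistency is in P for profiles with at most five intransitive triples per vote, and even with at most five per block. It is NP-complete for profiles with at most six per vote.*

**Proof.** By Lemma 2, an irregular block with at most five intransitive triples has at most seven candidates, and at most five if it is not an interval order. It is not $\mathbf{2+2+1}$, which has six such triples. So Theorem 20 applies with $k=7$. An intransitive triple always lies within one irregular block, so each vote in Theorem 13 has at most six. ∎

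### 3.3 Counting the Consistent Axes

For weak orders, the number of consistent axes can be read from the PQ-tree. Counting becomes hard earlier than deciding does. We count an axis and its reversal separately.

**Theorem 23.** *For profiles of interval orders whose irregular blocks have at most $k$ candidates, the consistent axes can be counted in time $2^{O(k\log k)}$ times a fixed polynomial. Counting is #P-complete under Turing reductions even if each vote has at most one irregular block, which is a copy of $\mathbf{2+2}$.*

**Proof.** For each node we count the good arrangements with each signature. A leaf has one arrangement. At a P-node with $r>k+1$ children, the count is $r!$ times the product of the children's totals.

At any other node, fix the order of the children and the signature $\sigma$. There are no links, by Lemma 18. If some test always fails, the count is zero. Otherwise it is the product, over the children $M$, of the number of good arrangements of $M$ with signature in $D_M$. Sum over the permitted orders of the children.

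For hardness we use the #P-complete problem of counting independent sets in a bipartite graph [13]. Use the frame of Construction 10 with a group $F_i=\{a_i,c_i\}$ for each left vertex and $G_j=\{b_j,d_j\}$ for each right vertex. Add $w(a_i,b_j,c_i,d_j)$ for each edge $ij$.

On an axis of the form (1), select left vertex $i$ if $a_i<c_i$ and right vertex $j$ if $b_j<d_j$. This is a bijection between such axes and vertex sets. By Lemma 11, the axis is consistent exactly when no edge has both ends selected. Including reversals, there are twice as many consistent axes as independent sets. ∎

**Corollary 24.** *Let $\mathcal K$ be a finite set of irregular blocks that contains every irregular block induced in one of its members. For profiles whose irregular blocks all lie in $\mathcal K$, counting consistent axes is #P-complete if $\mathbf{2+2}\in\mathcal K$, and takes polynomial time otherwise. Counting also takes polynomial time with at most three intransitive triples per vote, and is #P-complete with at most four.*

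**Proof.** If $\mathbf{2+2}\notin\mathcal K$, all members of $\mathcal K$ are interval orders. By Lemma 2, an irregular block with at most three intransitive triples is an interval order on at most five candidates. A copy of $\mathbf{2+2}$ always lies within one block, so in both cases the votes are interval orders. All claims now follow from Theorem 23. ∎

### 3.4 Single-Plateaued and Single-Peaked Consistency

Black's models have no such threshold. Fitzsimmons [7] adds rows that force two tied candidates below the top onto opposite sides of the better candidates. The same idea applies to a whole block.

**Construction 25.** Start with the matrix of Construction 8, and consider each vote $B_1\succ\cdots\succ B_r$. Reject if $B_1$ is not a tie. In the single-peaked model, also reject if $|B_1|>1$.

For $i\ge2$, reject if the indifference graph of $B_i$ is not bipartite. Otherwise its unique bipartition splits $B_i$ into two chains, one of which is empty if $|B_i|=1$. For each chain and each $j$ up to its length, add the row consisting of $U_{i-1}$ and the $j$ best members of that chain.

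**Theorem 26.** *A profile of partial orders is single-plateaued (respectively, single-peaked) on an axis if and only if Construction 25 does not reject and the axis makes every row an interval.*

**Proof.** Suppose that a vote has segments $X,Y,Z$ as in Definition 4. Then $B_1=Y$. For $i\ge2$, the chains $B_i\cap X$ and $B_i\cap Z$ form the bipartition of $B_i$. So the vote is not rejected. Each of its rows consists of a final segment of $X$, all of $Y$, and an initial segment of $Z$, and is therefore an interval.

Conversely, suppose that all rows are intervals, and let $i\ge2$. Each nonempty chain of $B_i$ forms an interval together with $U_{i-1}$. So it contains the candidate adjacent to $U_{i-1}$ on every side where it has members. If both chains are nonempty, they must therefore lie on opposite sides. The added rows order each chain outward from best to worst. Hence preference strictly decreases away from $B_1$ in both directions, and we can take $Y=B_1$. ∎

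**Corollary 27.** *Single-plateaued and single-peaked consistency, in the sense of Definition 4, are in P for arbitrary partial orders.*

## 4 Conclusions and Future Work

The polynomial-time result of [7] for the existential model extends to five intransitive triples per vote, and no further unless P = NP. Among blocks with at most five candidates, only $\mathbf{2+2+1}$ makes consistency hard, while $\mathbf{2+2}$ already makes counting hard.

Two questions remain open. We have not classified the consistency problem for blocks with six or more candidates that contain $\mathbf{2+2}$ but not $\mathbf{2+2+1}$. Steps 3 and 4 of Lemma 19 both use the bound of five. Also, Theorem 15 erases two comparisons per vote, and we do not know whether the problem is in P when only one is erased.
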